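# Linear Dimension and the Onset of Uniform Martingale Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of functions may obey a uniform law of large numbers for i.i.d. data long before it obeys one for martingales. We study this delay for bounded classes that span a space of dimension $d$, where a volume argument gives a bound of order $d$. We prove that, up to logarithms, the sequential fat-shattering dimension at a fixed scale is at most $\nu^{1/3}d^{2/3}$, where $\nu$ is the classical dimension at a proportional scale. Any dimension-free i.i.d. rate therefore forces the martingale law to take effect after about $d^{2/3}$ observations. For the rate $n^{-1/2}$, about $\sqrt d$ observations suffice. We show that this square-root law fails for every slower polynomial rate, and that the delay can exceed $d^{0.526}$. The examples rest on a combinatorial design from coded caching. As an application, we bound the same delay for normed spaces of nontrivial type.

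## 1 Introduction

Let $\mathcal F\subseteq[-1,1]^{\mathcal Z}$, and let $(Z_t)$ be a $\mathcal Z$-valued process adapted to a filtration $(\mathcal A_t)$. Rakhlin, Sridharan and Tewari [16] characterized the classes for which
$$\mathbb M_n(f)=\frac1n\sum_{t=1}^n\big(\mathbb E[f(Z_t)\mid\mathcal A_{t-1}]-f(Z_t)\big)$$
tends to zero uniformly in $f$ and in the law of the process. Their criterion is that the sequential fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ be finite for every $\alpha>0$. For i.i.d. data the relevant quantities are the classical fat-shattering dimension, written here as $\mathrm{vc}_\alpha(\mathcal F)$, and the Rademacher average
$$\mathrm{Rad}_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\epsilon_tf(z_t),$$
where the $\epsilon_t$ are independent uniform signs.

Threshold functions satisfy the i.i.d. law and violate the martingale law. They span an infinite-dimensional space, however. If the linear span of $\mathcal F$ has dimension $\dim\mathcal F\le d$, as in linear prediction or for vector-valued martingales, both laws hold. The question then is whether fast convergence for i.i.d. data says anything about when the martingale law takes effect.

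**Definition 1.** For $0<r\le1/2$, the *delay exponent* $\gamma(r)$ is the infimum of all $\gamma$ with the following property. For all $A,\alpha>0$ there is a constant $C$ such that, whenever $\dim\mathcal F\le d$ and $\mathrm{Rad}_n(\mathcal F)\le An^{-r}$ for all $n$,
$$\sup_{\mathbb P}\ \mathbb E\sup_{f\in\mathcal F}|\mathbb M_n(f)|\le\alpha\qquad\text{for all }n\ge Cd^{\gamma}.$$

Covering $\mathcal F$ in the supremum norm gives $\gamma(r)\le1$, without using the i.i.d. rate. Random projections produce examples that stop at $\sqrt d$. We show that for $r<1/2$ the exponent is neither $1$ nor $1/2$.

## 2 Summary of the Results

The letters $C,c$ denote positive absolute constants unless a subscript indicates otherwise. We adopt the measurability conventions of [16]. The first result compares the two combinatorial dimensions at essentially the same scale.

**Theorem 1.** *Let $\mathcal F\subseteq[-1,1]^{\mathcal Z}$ satisfy $\dim\mathcal F\le d$, where $d\ge2$. Let $0<\alpha\le1$ and $\nu=\max\{1,\mathrm{vc}_{\alpha/10}(\mathcal F)\}$. Then*
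$$\mathrm{fat}_\alpha(\mathcal F)\le C\Big(\frac{\nu\,d^2}{\alpha^2}\Big)^{1/3}\log^2\frac{2d}{\alpha}.$$

The second shows that, among polynomial rates, the square-root law holds exactly at $n^{-1/2}$.

**Theorem 2.** *The delay exponent has the following properties.*

1. *$\gamma(r)\le\min\{\frac23,\frac1{1+2r}\}$ for all $0<r\le\frac12$.*
2. *$\gamma(r)>\frac12$ for every $r<\frac12$.*
3. *$\gamma(r)>0.526$ for all sufficiently small $r$.*

These bounds do not meet, and the exact value of $\gamma(r)$ for $r<1/2$ remains open. We also obtain:

- A tail bound for arbitrary adapted processes, under a hypothesis on a single classical Rademacher average (Corollary 10).
- An entrywise approximation of rank $O(k^{1.91})$ to the prefix relation of a binary tree of depth $k$, where random projection gives $O(k^2)$. Rank $k^{3/2}$ is necessary, up to logarithms (Section 6).
- The same exponents $0.526$ and $2/3$ for martingales in normed spaces of nontrivial type (Corollary 11).

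Section 3 discusses earlier work. Section 4 contains the upper bounds and Section 5 the construction. Theorem 2 is proved in Section 6, and Section 7 treats normed spaces. The remaining proofs are in the appendix.

## 3 Related Literature

The relations among sequential complexities found in [16] were sharpened by Block, Dagan and Rakhlin [3] and by Shao and Tao [18]. Those results take the sequential dimension as their input, as do the oracle complexity bounds for linear classes in [4]. Theorem 1 estimates that input by classical quantities. For binary classes there is little to ask: such a class is determined by its values at $d$ points, so the Sauer–Shelah lemma bounds its Littlestone dimension by $\log_2(d+1)$ times its VC dimension.

In Banach spaces, the i.i.d. law corresponds to nontrivial type and the martingale law to superreflexivity [12]; see [19] for the link with online learning. James [6] showed that these properties differ, and Pisier and Xu [14] gave further examples. Our question is a finite-dimensional form of theirs. Qiu's spaces [15] have UMD constants that grow polynomially in the dimension, but his superreflexive examples exhibit no delay.

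The closest earlier examples come from the random projection bound on approximate rank, for which see Alon, Lee, Shraibman and Vempala [1]. Applied to the prefix relation, it gives shattered trees of depth about $\sqrt d$. We know of no earlier example beyond $\sqrt d$, and of no inequality like Theorem 1.

Several ingredients are borrowed. The upper bound uses the $\ell$-position of Figiel and Tomczak-Jaegermann, with Pisier's estimate [13]. Lemma 5 is the count of shattered sets used by Mendelson and Vershynin [11], which goes back to Pajor. Our design is a thinned product of the simplest caching scheme of Maddah-Ali and Niesen [10]. Taking such a product and suppressing nearby pairs is an idea of Alon, Moitra and Sudakov [2], whose graphs were connected to caching in [17].

## 4 Combinatorial Parameters in Finite Dimension

A $\mathcal Z$-valued tree of depth $k$ is a sequence of maps $\mathbf z_t:\{\pm1\}^{t-1}\to\mathcal Z$, $t\in[k]$. It is *$\alpha$-shattered* by $\mathcal F$ if there is a real-valued tree $\mathbf s$ such that each $\epsilon\in\{\pm1\}^k$ has some $f_\epsilon\in\mathcal F$ with
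$$\epsilon_t\big(f_\epsilon(\mathbf z_t(\epsilon))-\mathbf s_t(\epsilon)\big)\ge\alpha/2\qquad(t\in[k]).$$
The largest such $k$ is $\mathrm{fat}_\alpha(\mathcal F)$. Requiring all $\mathbf z_t,\mathbf s_t$ to be constant defines $\mathrm{vc}_\alpha(\mathcal F)$. It is standard that $\mathrm{vc}_\alpha(\mathcal F)\le\dim\mathcal F$, and that
$$\mathrm{vc}_\beta(\mathcal F)\ge n\quad\Longrightarrow\quad\mathrm{Rad}_n(\mathcal F)\ge\beta/2.\tag{1}$$
The functions $f_\epsilon$ are $\alpha$-separated in the supremum norm. Comparing volumes gives
$$\mathrm{fat}_\alpha(\mathcal F)\le\dim\mathcal F\cdot\log_2(1+2/\alpha).\tag{2}$$

We will split $\mathcal F$ into a small class, a class on a small domain, and a Hilbertian class. The next three lemmas handle such a splitting.

**Lemma 3.** *Suppose that $\mathcal F$ $\alpha$-shatters a tree of depth $k\ge1$, where $\alpha\le1$. Let $\mathcal F\subseteq\mathcal F_0+\mathcal F_1+\mathcal F_2$, where $|\mathcal F_0|\le2^{k/2}$ and $\mathcal F_1,\mathcal F_2\subseteq[-4,4]^{\mathcal Z}$. Then*
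$$k\le2\big(\mathrm{fat}_{\alpha/5}(\mathcal F_1)+\mathrm{fat}_{\alpha/5}(\mathcal F_2)\big)\log_2(40ek/\alpha).$$

**Lemma 4.** *Suppose that every $g\in\mathcal G$ has the form $g(z)=\langle x_g,y_z\rangle$, with $\|x_g\|_2\le\rho$ and $\|y_z\|_2\le\rho'$. Then $\mathrm{fat}_\beta(\mathcal G)\le(2\rho\rho'/\beta)^2$.*

**Lemma 5.** *If $\mathcal G\subseteq[-1,1]^{\mathcal Z}$, $|\mathcal Z|\le N$ and $\beta\le1$, then*
$$\mathrm{fat}_\beta(\mathcal G)\le\mathrm{vc}_{\beta/2}(\mathcal G)\log_2(1+5N/\beta).$$

The linear dimension enters through a simultaneous discretization of the functions and the points.

**Lemma 6.** *Let $\mathcal F$ and $\mathcal Z$ be finite, with $\mathcal F\subseteq[-1,1]^{\mathcal Z}$ and $\dim\mathcal F\le d$. They can be represented in a Euclidean space, with $f(z)=\langle f,z\rangle$, so that the following holds. For all $h,h'\ge1$ there are a $\rho$-net in $\mathcal F$ of size at most $2^{h}$ and a $\rho'$-net in $\mathcal Z$ of size at most $2^{h'}$, where*
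$$\rho\rho'\le\frac{Cd\log(d+1)}{\sqrt{hh'}}.$$

**Proof of Theorem 1.** Put $k=\mathrm{fat}_\alpha(\mathcal F)$ and $\lambda=\log(2d/\alpha)$. We may assume $k\ge2$. Keeping only the labels of a shattered tree and the functions $f_\epsilon$, we may also assume that $\mathcal F$ and $\mathcal Z$ are finite.

Apply Lemma 6 with $h=k/2$ and a parameter $h'\ge1$. Let $\bar f$ and $\bar z$ be nearest net points. Then
$$f(z)=\big[\bar f(z)-\bar f(\bar z)\big]+f(\bar z)+\langle f-\bar f,z-\bar z\rangle.$$
The three terms define classes $\mathcal F_0,\mathcal F_1,\mathcal F_2$ as in Lemma 3.

The map $z\mapsto\bar z$ takes a tree shattered by $\mathcal F_1$ to a tree on the net shattered by $\mathcal F$. Lemma 5 therefore gives $\mathrm{fat}_{\alpha/5}(\mathcal F_1)\le C\nu(h'+\lambda)$. Lemma 4 gives $\mathrm{fat}_{\alpha/5}(\mathcal F_2)\le Cd^2\lambda^2/(\alpha^2kh')$. By (2), the logarithm in Lemma 3 is at most $C\lambda$. Hence, for an absolute constant $C_1$,
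$$k\le C_1\lambda\Big(\nu(h'+\lambda)+\frac{d^2\lambda^2}{\alpha^2kh'}\Big).$$

If $k\le4C_1\lambda^2\nu$, the theorem follows from $\nu\le d$. Otherwise choose $h'=k/(4C_1\lambda\nu)\ge\lambda$. The first term on the right is then at most $k/2$, and we obtain $k^3\le8C_1^2\lambda^4\nu d^2/\alpha^2$. □

For fast rates, a simpler splitting does better.

**Proposition 7.** *In the setting of Theorem 1, suppose that $\mathrm{Rad}_n(\mathcal F)\le An^{-r}$ for all $n$, where $0<r\le1/2$. Then*
$$\mathrm{fat}_\alpha(\mathcal F)\le C_{A,r}\,(d/\alpha^2)^{1/(1+2r)}\log(2d/\alpha).$$

## 5 Aligned Designs and Deep Trees

Write $u\preceq v$ if the sign string $u$ is a prefix of $v$, and write $s_{<t}=(s_1,\dots,s_{t-1})$. The *prefix class* of depth $k$ consists of the functions
$$p_\epsilon(v)=\mathbf 1\{(v,+1)\preceq\epsilon\},\qquad\epsilon\in\{\pm1\}^k,$$
on strings $v$ of length less than $k$. It shatters a tree of depth $k$. Its VC dimension is one: if two strings lie in the support of one function, then every support containing the longer also contains the shorter. We want to approximate this class in low dimension.

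To recognize a prefix one compares fingerprints, which occupy $b\gtrsim k$ coordinates. If every level has its own coordinates, the dimension is $kb$. If $L$ levels share each coordinate, the other levels add noise of typical size $\sqrt{L/b}$. For unstructured fingerprints, the worst of the $2^k$ paths raises this to $\sqrt{kL/b}$, and nothing is gained. The following structure makes the noise seen by one level depend mostly on a few bits of the fingerprint.

**Definition 2.** A *design* with parameters $(\tau,b,L,W)$ consists of a finite set $\mathcal C$ of cells, a finite set $\mathcal S$ of symbols and, for each *row* $j\in[\tau]$, a set $C_j\subseteq\mathcal C$ of size $b$ with an injection $a_j:C_j\to\mathcal S$. Each cell must lie in at most $L$ of the sets $C_j$. In addition, for every $j$,
$$\sum_{a\in\mathcal S}\sqrt{D_j(a)}\le W,\qquad D_j(a)=\big|\{(i,c):i\ne j,\ c\in C_i\cap C_j,\ a_i(c)=a\}\big|.$$

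We need $W\ll b$ even though the cells are heavily shared.

**Lemma 8.** *For all large integers $m$ and all integers $\ell\ge1$, there is a design with*
$$\tau=\lfloor17.94^m/3\rfloor,\quad b=\ell\,25^m,\quad L=2\cdot1.38^m,\quad W=2b\cdot0.9936^{m/2},\quad|\mathcal C|\le8\tau b/L.$$

Fix a design and a positive multiple $k$ of $\tau$. To each string $u$ of length $j-1<\tau$, attach signs $\sigma_u\in\{\pm1\}^{C_j}$. Define $Y_u:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal C}$ by
$$(Y_ux)_c=b^{-1/2}\sigma_{u,c}\,x_{a_j(c)}\quad(c\in C_j),\qquad(Y_ux)_c=0\quad(c\notin C_j).$$
For a string $s$ of length at most $\tau$, let
$$U_s=\sum_{t:\,s_t=+1}Y_{s_{<t}}.$$

A *key node* is a string whose length is a multiple of $\tau$ and is less than $k$. To each key node $w$, attach a *key* $x_w\in\{\pm1\}^{\mathcal S}$. Put $d=k|\mathcal C|/\tau$, and view $\mathbb R^d$ as $k/\tau$ blocks, each a copy of $\mathbb R^{\mathcal C}$. Define two families of vectors.

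- Split $\epsilon\in\{\pm1\}^k$ into strings $s^1,s^2,\dots$ of length $\tau$. Block $q$ of $f_\epsilon$ is $U_{s^q}x_w$, where $w=(s^1,\dots,s^{q-1})$.
- Write a string of length less than $k$ as $v=(w,u)$, with $|w|=(q-1)\tau$ and $|u|<\tau$. The vector $z_v$ equals $Y_ux_w$ in block $q$ and vanishes elsewhere.

Thus $\|z_v\|_2=1$ and $\|f_\epsilon\|_2\le k$. Let $\mathcal F^*$ be the class of functions $\frac12\langle f_\epsilon,\cdot\rangle$ on the domain consisting of all $z_v$ and the origin.

**Theorem 9.** *Let $\tau$ exceed a suitable absolute constant, let $N\ge2$ be an integer, and suppose that*
$$\eta:=3\sqrt{k/b}+W/b+2\sqrt{\tau L/b}\le1/4.$$
*The signs and keys can be chosen so that both of the following hold.*

1. *$|\langle f_\epsilon,z_v\rangle-p_\epsilon(v)|\le\eta$ for all $\epsilon$ and $v$.*
2. *If $\tau^2\le b\le kL$, then $\mathrm{Rad}_n(\mathcal F^*)\le C\log(dN)\sqrt{kL/(bn)}$ for all $n\le N$.*

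By part 1, $\mathcal F^*$ is $[-1,1]$-valued and $\mathrm{fat}_{1/4}(\mathcal F^*)\ge k$. The usual bounds for a class of VC dimension one and for a finite class also give, for every $n$,
$$\mathrm{Rad}_n(\mathcal F^*)\le\min\big\{Cn^{-1/2}+\eta,\ \sqrt{2k/n}\big\}.\tag{3}$$

## 6 The Delay in Sequential Uniform Convergence

Lemmas 10 and 11 of [16] give, for every adapted process,
$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\alpha\Big)\le8\Big(\frac{16en}{\alpha}\Big)^{\mathrm{fat}_{\alpha/8}(\mathcal F)}e^{-n\alpha^2/128}.\tag{4}$$
With $K=\max\{1,\mathrm{fat}_{\alpha/8}(\mathcal F)\}$, the right side is at most $8e^{-n\alpha^2/256}$ once $n\ge C\alpha^{-2}K\log(2K/\alpha)$. Together with (1), (2) and Theorem 1, this proves the following.

**Corollary 10.** *In the setting of Theorem 1, suppose that $\mathrm{Rad}_{n_0}(\mathcal F)<\alpha/160$. Then every adapted process satisfies*
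$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\alpha\Big)\le8e^{-n\alpha^2/256}\qquad\text{for }n\ge C\alpha^{-8/3}n_0^{1/3}d^{2/3}\log^3(2d/\alpha).$$

**Proof of Theorem 2.** Part 1 follows from (1), (4), Theorem 1 and Proposition 7, since $|\mathbb M_n(f)|\le2$.

For the lower bounds we use the process from the proof of Theorem 2 in [16]. Let $Z_t=z_{\epsilon_{<t}}$ if $\epsilon_t=-1$, and let $Z_t=0$ otherwise. Then $\mathbb M_n(f)=\frac1{2n}\sum_{t\le n}\epsilon_tf(z_{\epsilon_{<t}})$ for $f\in\mathcal F^*$, and shattering gives
$$\mathbb E\sup_{f\in\mathcal F^*}\mathbb M_n(f)\ge1/16\qquad(n\le k).$$
It remains to choose the parameters. For the designs of Lemma 8 we have $\tau L/b\le0.991^m$. Therefore
$$d\le8kb/L,\qquad\eta\le3\sqrt{k/b}+4\cdot0.9936^{m/2}.\tag{5}$$

*Part 3.* Take $\ell=1$, and let $k$ be the largest multiple of $\tau$ not exceeding $24.99^m$. Then $k\ge24.99^m/2$ and $d\le8\cdot452.72^m$. Note that
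$$\frac{\log24.99}{\log452.72}>0.5262.$$
For large $m$, (5) gives $\eta\le k^{-c}$. Use the first bound in (3) for $n\le k^2$ and the second for $n>k^2$. This gives $\mathrm{Rad}_n(\mathcal F^*)\le Cn^{-r}$ for all $n$, whenever $r\le\min\{c/2,1/4\}$.

*Part 2.* Fix $r<1/2$ and put $\kappa=0.003(1-2r)$. Take $\ell=\tau$, let $k$ be the least multiple of $\tau$ with $k\ge e^{\kappa m}b/L$, and put $N=\lceil k^{1/(1-2r)}\rceil$. For large $m$,
$$\tau^2\le b\le kL,\qquad kL/b\le2e^{\kappa m},\qquad\eta\le Ce^{-0.003m},\qquad k\le e^{7m}.$$
By (5), $d\le8k^2e^{-\kappa m}\le8k^{2-\kappa/7}$.

For $n>N$, (3) gives $\mathrm{Rad}_n(\mathcal F^*)\le\sqrt2\,n^{-r}$. For $n\le N$, combine (3) with part 2 of Theorem 9 and the inequality $\min\{x,y\}\le x^{1-2r}y^{2r}$:
$$\mathrm{Rad}_n(\mathcal F^*)\le Cn^{-1/2}+\eta^{1-2r}\big(C_rm\,e^{\kappa m/2}\big)^{2r}n^{-r}\le\big(C+C_rm\,e^{-\kappa m/2}\big)n^{-r}.$$
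The coefficient is bounded in $m$. Hence $\gamma(r)\ge1/(2-\kappa/7)>1/2$. □

The choice in part 3 approximates the matrix $(p_\epsilon(v))$ to within $o(1)$ in rank $O(k^{1.91})$. Conversely, take any matrix within $1/100$ of it in every entry. Its rows, divided by two, form a class with $\mathrm{vc}_{1/40}\le1$ and $\mathrm{fat}_{1/4}\ge k$. By Theorem 1, its rank is at least $ck^{3/2}/\log^3k$.

## 7 Application: Martingales in Banach Spaces

A normed space has type $p\in(1,2]$ with constant $T$ if $\mathbb E\|\sum_i\epsilon_ix_i\|^p\le T^p\sum_i\|x_i\|^p$ for all finite sequences. Averages of bounded, independent, centered vectors in such a space converge at a dimension-free rate. By James's example, averages of martingale differences need not. We can now bound how long the failure lasts.

**Corollary 11.**

1. *Let $X$ have dimension $d\ge2$ and type $p>1$ with constant $T$, and let $0<\alpha\le1$. Every martingale difference sequence $(\Delta_t)$ in the unit ball of $X$ satisfies*
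$$\mathbb P\Big(\Big\|\frac1n\sum_{t=1}^n\Delta_t\Big\|>\alpha\Big)\le8e^{-n\alpha^2/256}\qquad\text{for }n\ge C_{p,T,\alpha}\,d^{2/3}\log^3d.$$
2. *There are absolute constants $p>1$, $T$ and $c>0$ with the following property. For infinitely many $d$, some space of dimension at most $d$ has type $p$ with constant $T$ and carries a martingale difference sequence in its unit ball with*
$$\mathbb E\Big\|\frac1n\sum_{t=1}^n\Delta_t\Big\|\ge c\qquad\text{for all }n\le d^{0.526}.$$

When $p=2$, Proposition 7 replaces $2/3$ by $1/2$ in part 1. Thus spaces of nontrivial type can delay the martingale law polynomially longer than spaces of type 2.

## A Proofs

**Proof of Lemma 3.** A sequential $\beta$-cover of $\mathcal G$ on a tree $\mathbf z$ is a set of real-valued trees with the following property: for every $g\in\mathcal G$ and every path, some member is within $\beta$ of $g\circ\mathbf z$ all along that path. By Corollary 6 of [16] and rescaling, a $[-4,4]$-valued class has such a cover of size at most $(8ek/\beta)^{\mathrm{fat}_\beta(\mathcal G)}$ on any tree of depth $k$.

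On the shattered tree, add the members of $\mathcal F_0$ to the members of $\alpha/5$-covers of $\mathcal F_1$ and $\mathcal F_2$. This gives a $2\alpha/5$-cover of $\mathcal F$ of size at most
$$2^{k/2}(40ek/\alpha)^{\mathrm{fat}_{\alpha/5}(\mathcal F_1)+\mathrm{fat}_{\alpha/5}(\mathcal F_2)}.$$
If $\epsilon\ne\epsilon'$, then $f_\epsilon$ and $f_{\epsilon'}$ differ by at least $\alpha$ at the node where the paths separate. No member of the cover serves both $(f_\epsilon,\epsilon)$ and $(f_{\epsilon'},\epsilon')$. So the cover has at least $2^k$ members. □

**Proof of Lemma 4.** A $\beta$-shattered tree of depth $k$ satisfies
$$k\beta/2\le\mathbb E\sup_g\sum_t\epsilon_tg(\mathbf z_t(\epsilon))\le\rho\,\mathbb E\Big\|\sum_t\epsilon_ty_{\mathbf z_t(\epsilon)}\Big\|_2\le\rho\rho'\sqrt k.\qquad\square$$

**Proof of Lemma 5.** Let $Q=(\beta/2)\mathbb Z\cap[-1,1]$, so that $|Q|\le5/\beta$. After its witness is rounded to $Q$, a $\beta$-shattered tree is still $\beta/2$-shattered.

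Let $\mathcal P(\mathcal G)$ be the set of pairs $(I,s)$, with $I\subseteq\mathcal Z$ and $s\in Q^I$, such that $\mathcal G$ $\beta/2$-shatters the set $I$ with witness $s$. The empty pair is included. We have $|\mathcal P(\mathcal G)|\le(1+N|Q|)^{\mathrm{vc}_{\beta/2}(\mathcal G)}$. It suffices to show that a $\beta/2$-shattered tree of depth $k$ with a $Q$-valued witness forces $|\mathcal P(\mathcal G)|\ge2^k$.

We use induction on $k$, the case $k=0$ being clear. Let the root have label $z$ and witness $s_0$, and let $\mathcal G_\pm=\{g:\pm(g(z)-s_0)\ge\beta/4\}$. Each of these classes shatters a subtree of depth $k-1$.

A pair in $\mathcal P(\mathcal G_+)$ that involves $z$ has $s(z)>s_0$, and such a pair in $\mathcal P(\mathcal G_-)$ has $s(z)<s_0$. A pair common to both therefore omits $z$. Its extension by $(z,s_0)$ lies in $\mathcal P(\mathcal G)$ and in neither $\mathcal P(\mathcal G_\pm)$. Hence $|\mathcal P(\mathcal G)|\ge|\mathcal P(\mathcal G_+)|+|\mathcal P(\mathcal G_-)|\ge2^k$. □

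**Proof of Lemma 6.** Let $V$ be the span of $\mathcal F$ with the supremum norm. The functions lie in the unit ball of $V$, and the point evaluations lie in the unit ball of $V^*$. By [13, Chapters 2 and 3], $V$ has a Euclidean structure in which a standard Gaussian vector $g$ satisfies
$$\mathbb E\|g\|_V\cdot\mathbb E\|g\|_{V^*}\le Cd\log(d+1).$$
Writing $\omega(B)=\mathbb E\sup_{x\in B}\langle x,g\rangle$, we get $\omega(\mathcal F)\,\omega(\mathcal Z)\le Cd\log(d+1)$.

By Sudakov's inequality [8], a $\rho$-separated subset of $B$ with $M$ points satisfies $\rho\sqrt{\log M}\le C\omega(B)$. So $B$ contains a $C\omega(B)/\sqrt h$-net of size at most $2^h$. Apply this to both sets. □

**Proof of Proposition 7.** As in the proof of Theorem 1, put $k=\mathrm{fat}_\alpha(\mathcal F)$ and $\lambda=\log(2d/\alpha)$, and assume that $\mathcal Z$ is finite. By the Kiefer–Wolfowitz theorem [7], some probability measure $\mu$ satisfies $\|g\|_\infty\le\sqrt d\,\|g\|_{L_2(\mu)}$ on the span of $\mathcal F$.

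By [11], for $0<\delta<1$ the class contains a $\delta$-net in $L_2(\mu)$ of size at most $(2/\delta)^{C\mathrm{vc}_{c\delta}(\mathcal F)}$. By (1), $\mathrm{vc}_\beta(\mathcal F)\le(2A/\beta)^{1/r}$. Thus, unless $k\le C_{A,r}$, we can take $\delta=C_{A,r}(\log k/k)^r$ and obtain a net $\mathcal F_0$ of size at most $2^{k/2}$.

Apply Lemma 3 with $\mathcal F_1=\{0\}$ and with $\mathcal F_2$ the class of remainders. Lemma 4, with $\rho=\delta$ and $\rho'=\sqrt d$, gives $k\le C\lambda\delta^2d/\alpha^2$. Since $\log k\le C\lambda$, we get $k^{1+2r}\le C_{A,r}\lambda^{1+2r}d/\alpha^2$. □

**Proof of Lemma 8.** Taking $\ell$ disjoint copies of the cells and symbols, with the same rows, multiplies $b$, $W$ and $|\mathcal C|$ by $\ell$. So assume $\ell=1$.

Start with rows and symbols both indexed by $[26]^m$. A cell is a sequence $c=(c_1,\dots,c_m)$ of two-element subsets of $[26]$, so there are $325^m$ cells. Put $c\in C_j$ if $j_l\in c_l$ for all $l$, and let $a_j(c)_l$ be the other element of $c_l$. Then $|C_j|=25^m$, each $a_j$ is injective, and each cell lies in $2^m$ rows.

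A pair $(i,c)$ counted by $D_j(a)$ has $c_l=\{i_l,a_l\}\ni j_l$ for every $l$. If $a_l\ne j_l$, this forces $i_l=j_l$. If $a_l=j_l$, it leaves $25$ choices for $i_l$. Hence
$$\sum_a\sqrt{D_j(a)}\le\sum_a5^{|\{l\,:\,a_l=j_l\}|}=30^m.$$

Now retain each row independently with probability $\pi=0.69^m$, and recompute $D_j$ among the retained rows. Given that $j$ is retained, Jensen's inequality bounds the mean of $\sum_a\sqrt{D_j(a)}$ by $\sqrt\pi\,30^m=W/2$. Call a retained row *good* if this sum is at most $W$. The expected number of good rows is at least $\pi26^m/2=17.94^m/2$.

The number of retained rows through a cell is binomial with mean $1.38^m=L/2$. By Chernoff's bound, the probability that it exceeds $L$ for some cell is at most $325^m\exp(-1.38^m/3)=o(26^{-m})$. So some outcome has no overloaded cell and at least $\tau$ good rows. Keep exactly $\tau$ of them. Finally, for large $m$,
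$$|\mathcal C|/\tau\le4(325/17.94)^m=8b/L.\qquad\square$$

Theorem 9 requires two further lemmas. From now on, the signs $\sigma_{u,c}$ are independent and uniform.

**Lemma 12.** *Let $U$ be a sum of maps $Y_u$ over strings of distinct lengths. Fix $g\in\mathbb R^{\mathcal C}$ and $x\in\{\pm1\}^{\mathcal S}$. With probability at least $1-e^{-4\tau}$,*
$$b\|U^\top g\|_2^2\le2L\|g\|_2^2+20\tau^2\|g\|_\infty^2\quad\text{and}\quad|\langle Ux,g\rangle|\le4\sqrt{\tau L/b}\,\|g\|_2.\tag{6}$$

*Proof.* We may assume $g\ne0$. The variables $X_a=\sqrt b\,(U^\top g)_a$ are Rademacher sums in disjoint sets of signs, so they are independent. Their variances satisfy $V_a\le\tau\|g\|_\infty^2$, because each $a_j$ is injective, and $\sum_aV_a\le L\|g\|_2^2$.

For $\theta=1/(4\tau\|g\|_\infty^2)$ we have $\mathbb Ee^{\theta X_a^2}\le(1-2\theta V_a)^{-1/2}\le e^{2\theta V_a}$. By Markov's inequality, the first bound fails with probability at most $e^{-5\tau}$.

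The Rademacher sum $\langle Ux,g\rangle$ has variance at most $L\|g\|_2^2/b$. By Hoeffding's inequality, the second bound fails with probability at most $2e^{-8\tau}$. □

The next lemma confines the atypical behavior of a randomly labelled tree to a small subtree. A *subtree* is a union of paths from the root, and $\pi_S(v)$ is the deepest ancestor of $v$ in the subtree $S$. A node counts as its own ancestor.

**Lemma 13.** *Consider a rooted tree with at most $e^h$ nodes, where $h\ge4$, whose edges carry independent labels. For each $\theta$ in a finite set $\Theta$, let $G^\theta$ be a random vector independent of the labels. For nodes $u\preceq v$ and each fixed $g$, let $B^\theta_{u,v}(g)$ be an event of probability at most $e^{-2h}$, determined by the labels between $u$ and $v$. Put $M=\lceil\log(100|\Theta|)\rceil$.*

*With probability at least $0.99$ over the labels, every $\theta$ has a subtree $S$, formed by at most $M$ paths, such that*
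$$\mathbb P_{G^\theta}\big(B^\theta_{\pi_S(v),v}(G^\theta)\text{ occurs for some }v\big)\le1/10.$$

*Proof.* Fix $\theta$, and take independent copies $G_1,\dots,G_M$ of $G^\theta$. Given nodes $v_1,\dots,v_M$, let $u_i$ be the deepest ancestor of $v_i$ on the paths to $v_1,\dots,v_{i-1}$, with $u_1$ the root. The segments from $u_i$ to $v_i$ are edge-disjoint.

Let $\mathcal E$ be the event that, for some $v_1,\dots,v_M$, all the events $B^\theta_{u_i,v_i}(G_i)$ occur. Independence and a union bound give $\mathbb P(\mathcal E)\le e^{-hM}$.

If the labels admit no subtree $S$ as required, then choosing the $v_i$ one at a time shows that $\mathcal E$ has conditional probability at least $10^{-M}$. Such labels therefore have probability at most $(10e^{-h})^M\le e^{-M}$. Sum over $\theta$. □

**Proof of Theorem 9, part 1.** For strings $s$ of length $\tau$ and $u$ of length $j-1<\tau$, define
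$$R_{s,u}=\sum_{i\ne j:\ s_i=+1}Y_{s_{<i}}^\top Y_u.$$
Call $x\in\{\pm1\}^{\mathcal S}$ *admissible* if, for all such $s$ and $u$,
$$\|R_{s,u}x\|_1\le W/b+2\sqrt{\tau L/b}\quad\text{and}\quad b\|R_{s,u}x\|_2^2\le2L+20\tau^2/b.\tag{7}$$

Fix $x,s,u$ and condition on $\sigma_u$. Coordinate $a$ of $R_{s,u}x$ is $1/b$ times a sum of at most $D_j(a)$ independent signs. Thus $\mathbb E\|R_{s,u}x\|_1\le W/b$. At most $bL$ signs are involved in all, and changing one alters the norm by at most $2/b$. By the bounded differences inequality, the first bound in (7) fails with probability at most $e^{-2\tau}$. By Lemma 12 with $g=Y_ux$, the second fails with probability at most $e^{-4\tau}$.

There are at most $4^\tau$ pairs $(s,u)$, and $4^\tau e^{-2\tau}\to0$. By Markov's inequality, for large $\tau$ at least half of all $x$ are admissible, with probability at least $0.99$ over the signs. Given such signs, draw the keys independently and uniformly from the admissible set.

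Consider $\epsilon$ and $v=(w',u)$, where $w'$ is a key node and $|u|=j-1<\tau$. Let $w$ be the prefix of $\epsilon$ with $|w|=|w'|$, and let $s$ consist of the next $\tau$ signs of $\epsilon$. Then
$$\langle f_\epsilon,z_v\rangle=\mathbf 1\{s_j=+1\}\,\langle Y_{s_{<j}}x_w,Y_ux_{w'}\rangle+\langle x_w,R_{s,u}x_{w'}\rangle.$$
The last term is at most $W/b+2\sqrt{\tau L/b}$ in absolute value, by (7). With $u'=s_{<j}$, the inner product in the first term is
$$\frac1b\sum_{c\in C_j}\sigma_{u',c}\,\sigma_{u,c}\,x_{w,a_j(c)}\,x_{w',a_j(c)}.$$

This equals $1$ if $(w,u')=(w',u)$. If $w=w'$ and $u'\ne u$, it is an average of $b$ independent signs. If $w\ne w'$, the same would be true for uniform keys, and admissibility increases probabilities by a factor of at most four. In both of these cases it exceeds $3\sqrt{k/b}$ in absolute value with probability at most $8e^{-9k/2}$. A union bound over fewer than $4^k$ pairs of nodes shows that part 1 holds with probability at least $0.97$. □

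**Proof of Theorem 9, part 2.** We use the same random choice and impose two further events, each failing with probability at most $0.01$. After unused symbols are discarded, the assumption $\eta\le1/4$ gives $k\le b\le d$ and $|\mathcal S|\le d^2$. Put $\Lambda=\log(dN)$.

We need two standard facts about seminorms $\Phi,\Phi_i$ of a centered Gaussian vector $G$ [8, Chapter 3].

- (G1) The $L_2$ norm of $\Phi(G)$ is at most $C$ times its median. Consequently, if $\Phi(G)\le R$ with probability at least $0.9$ for a random variable $R$, then $\|\Phi(G)\|_{L_2}\le C\|R\|_{L_2}$.
- (G2) $\|\max_{i\le M}\Phi_i(G)\|_{L_2}\le C\sqrt{\log(2M)}\,\max_i\|\Phi_i(G)\|_{L_2}$.

Call a sequence $(y_1,\dots,y_n)$ in $\{0,\pm b^{-1/2}\}^d$, with $n\le N$, a *sample*. The set of samples does not depend on the signs or keys, and it has at most $e^{CdN}$ elements. To a sample attach $G=n^{-1/2}\sum_t\xi_ty_t$, where the $\xi_t$ are independent standard Gaussians. Let $G_q$ be block $q$ of $G$.

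For a sample from the domain of $\mathcal F^*$, let $\mu_q$ be the fraction of its points that are nonzero in block $q$. Then $\sum_q\mu_q\le1$, and
$$\mathbb E\|G_q\|_2^2=\mu_q,\quad\mathbb E\|G_q\|_\infty^2\le\frac{C\Lambda\mu_q}{b},\quad\mathbb E\|U_s^\top G_q\|_2^2\le\frac{CL\mu_q}{b},\quad\mathbb E\langle f_\epsilon,G\rangle^2\le4.\tag{8}$$
The third estimate uses (7), the assumption $\tau^2\le b$, and the identity $\|Y_{u'}^\top Y_ux\|_2^2=1/b$ for $|u|=|u'|$. The fourth uses part 1. Strings $s$ shorter than $\tau$ are covered by padding them with $-1$'s. Part 1 also gives $\mathbb E\langle U_sx_w,G_q\rangle^2\le4$ for every key node $w$ of length $(q-1)\tau$.

*Step 1: one block.* Apply Lemma 13, with $h=2\tau$, to the binary tree of depth $\tau$ in which the edge from $u$ to $(u,+1)$ carries $\sigma_u$. An index $\theta$ consists of a sample, a block $q$ and a vector $x\in\{\pm1\}^{\mathcal S}$. Take $G^\theta=G_q$, and let $B^\theta_{s',s}(g)$ be the failure of (6) for $U=U_s-U_{s'}$.

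The resulting subtrees have $\log|S|\le C\Lambda$. For every index, with probability at least $0.9$ over $G$,
$$\max_s\|U_s^\top G_q\|_2\le\max_{s\in S}\|U_s^\top G_q\|_2+\sqrt{2L/b}\,\|G_q\|_2+5\tau b^{-1/2}\|G_q\|_\infty,$$
$$\max_s|\langle U_sx,G_q\rangle|\le\max_{s\in S}|\langle U_sx,G_q\rangle|+4\sqrt{\tau L/b}\,\|G_q\|_2.$$
Now take a sample from the domain of $\mathcal F^*$, and take $x=x_w$ with $|w|=(q-1)\tau$. By (8), (G1) and (G2),
$$\mathbb E\max_s\|U_s^\top G_q\|_2^2\le\frac{C\Lambda L\mu_q}{b},\qquad\mathbb E\max_s\langle U_sx_w,G_q\rangle^2\le C\Lambda.\tag{9}$$
In particular, the seminorm $\Psi(g)=\big(\sum_q\max_s\|U_s^\top g_q\|_2^2\big)^{1/2}$ satisfies $\mathbb E\Psi(G)^2\le C\Lambda L/b$.

*Step 2: all blocks.* Fix the signs. In the binary tree of depth $k$, label the edge entering each nonempty key node $w$ by $x_w$. For $u\preceq\epsilon$, let $f_{u,\epsilon}$ be the part of $f_\epsilon$ in the blocks whose key nodes are strictly longer than $u$.

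For uniform keys, $\langle f_{u,\epsilon},g\rangle$ would be a Rademacher sum of variance at most $\Psi(g)^2$. Requiring at most $k$ keys to be admissible costs a factor of at most $2^k$. Therefore
$$\mathbb P\big(|\langle f_{u,\epsilon},g\rangle|>4\sqrt k\,\Psi(g)\big)\le2^{k+1}e^{-8k}\le e^{-4k}.$$
Apply Lemma 13 to these events, with $h=2k$ and with $\Theta$ the set of samples. Use the empty event when the lower endpoint is not a leaf. Again $\log|S|\le C\Lambda$.

Let $u=\pi_S(\epsilon)$, and let $w\in S$ be the longest key node with $w\preceq u$. Write $q(w)=1+|w|/\tau$, and let $f_w$ be the vector attached to the path $(w,-1,\dots,-1)$. Then $f_\epsilon-f_{u,\epsilon}$ is the sum of $f_w$ and a vector $U_sx_w$ placed in block $q(w)$. So, with probability at least $0.9$,
$$\max_\epsilon|\langle f_\epsilon,G\rangle|\le\max_{w}|\langle f_w,G\rangle|+\max_{w}\max_s|\langle U_sx_w,G_{q(w)}\rangle|+4\sqrt k\,\Psi(G),$$
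where $w$ ranges over the key nodes in $S$. By (8), (9), (G1) and (G2),
$$\mathbb E\max_\epsilon|\langle f_\epsilon,G\rangle|\le C\Lambda+C\sqrt{\Lambda kL/b}\le C\Lambda\sqrt{kL/b}.$$
A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. This proves part 2. □

**Proof of Corollary 11.** For part 1, let $\mathcal F$ be the dual unit ball acting on the unit ball of $X$. Then $\mathrm{Rad}_n(\mathcal F)\le Tn^{1/p-1}$, and Corollary 10 applies.

For part 2, use the parameters from part 3 of Theorem 2. For large $m$ we have $k\ge d^{0.526}$ and $\eta\le k^{-c}$. Order $\Omega=\{\pm1\}^k$ lexicographically, and define vectors in $\mathbb R^\Omega$ by
$$K_v=(\langle f_\epsilon,z_v\rangle)_\epsilon,\qquad P_v=(p_\epsilon(v))_\epsilon,\qquad E_v=K_v-P_v.$$
Each $P_v$ is the indicator of an interval, and $\|E_v\|_\infty\le\eta$. We construct a norm for each of these two families.

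Let $J$ be a nonreflexive space of type 2 [6]. By [5], there are $x_i$ and $x_j^*$ in the unit balls of $J$ and $J^*$ with $x_j^*(x_i)=\frac12\mathbf 1\{j\le i\}$. The map $x\mapsto(x_j^*(x))_{j\le2^k}$ induces a quotient norm $\|\cdot\|_V\ge\|\cdot\|_\infty$ on $\mathbb R^\Omega$. Its type 2 constant is at most that of $J$, and $\|P_v\|_V\le4$.

Next, with $e_\epsilon$ and $e_v$ denoting coordinate vectors,
$$E_v(\epsilon)=\big\langle(f_\epsilon,-p_\epsilon,e_\epsilon),(z_v,e_v,0)\big\rangle.$$
The vectors $(f_\epsilon,-p_\epsilon,e_\epsilon)$ are linearly independent and have Euclidean norm at most $2k$. Pairing with them and dividing by $2k$ maps a Euclidean space onto $\mathbb R^\Omega$. The quotient norm $\|\cdot\|_H$ is Hilbertian, dominates $\|\cdot\|_\infty$, and satisfies $\|E_v\|_H\le3k$.

Let $Y=(\ell_\infty(\Omega),H)_{\theta,p}$ be the real interpolation space, where $1/p=1-\theta/2$. The map $(y_i)\mapsto\sum_i\epsilon_iy_i$ is a contraction from $\ell_1(\ell_\infty)$ to $L_1(\ell_\infty)$ and from $\ell_2(H)$ to $L_2(H)$. We apply the Lions–Peetre identity [9],
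$$(L_1(A_0),L_2(A_1))_{\theta,p}=L_p\big((A_0,A_1)_{\theta,p}\big).$$
It shows that $Y$ has type $p$ with constant $C_\theta$. Moreover,
$$c_\theta\|y\|_\infty\le\|y\|_Y\le C_\theta\|y\|_\infty^{1-\theta}\|y\|_H^\theta.$$
Since $\eta\le k^{-c}$, a small absolute value of $\theta$ gives $\|E_v\|_Y\le C$.

Finally, set $\|y\|=\inf\{\|y'\|_V+\|y''\|_Y:y=y'+y''\}$. This is a quotient norm of $V\oplus Y$, so it has type $p$ with an absolute constant. It dominates $c\|\cdot\|_\infty$, and $\|K_v\|\le C_2$ for an absolute constant $C_2$.

Let $X$ be the span of the $K_v$ in this norm. Its dimension is at most $d$. Take $\Delta_t=\epsilon_tK_{\epsilon_{<t}}/C_2$. Evaluating the sum at the coordinate $\epsilon$ gives, for $n\le k$,
$$\mathbb E\Big\|\sum_{t=1}^n\Delta_t\Big\|\ge\frac{c}{C_2}\,\mathbb E\big(|\{t\le n:\epsilon_t=+1\}|-n\eta\big)\ge\frac{cn}{4C_2}.\qquad\square$$
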